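\documentclass[preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\pc}{\mathbf{c}}
\newcommand{\pd}{\mathbf{d}}
\newcommand{\po}{\mathbf{o}}
\newcommand{\pz}{\mathbf{z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Generating Sets of Self-Dual Imprecise Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ko\v{s}ir and Perrone proved that their dual pairs of Alternating Sign Matrices (ASM) are coherent by writing each pair as the point-wise minimum and maximum of two or three copulas. We determine how far such a description can be extended. The largest number of copulas needed to generate a coherent dual pair of $n\times n$ ASM is of exact order $n^2$. This order is reached by pairs whose corner sums differ by at most $2$, whereas $6n^{5/3}$ copulas suffice if they differ by at most $1$. On the full domain, the worst-case number of copulas needed to generate a coherent self-dual imprecise copula from within, up to a uniform error $\varepsilon$, is of exact order $\varepsilon^{-2}$. We also answer a question of Ko\v{s}ir and Perrone. Widening the zero diagonal of their non-dense matrix to $d$ zero diagonals gives a coherent dual pair for every $n\ge 3d+4$, and this pair needs exactly $d+2$ copulas.
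\end{abstract}

\begin{keyword}
Imprecise copulas, Discrete quasi-copulas, Duality, Coherence, Alternating Sign Matrices.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The theory of imprecise probability \cite{Walley} replaces a single probability model by a set of models, of which one often records only the lower and the upper envelope. For the dependence between two random variables, the precise models are \textit{copulas} \cite{Sklar}. The envelopes of a set of copulas are \textit{quasi-copulas} \cite{NU}, and they are linked by four rectangle inequalities. Montes, Miranda, Pelessoni and Vicig \cite{MMPV} call any pair that satisfies these inequalities an \textit{imprecise copula}. The pair is \textit{coherent} if it really consists of the envelopes of some set of copulas.

\smallskip
Dibala, Saminger-Platz, Mesiar and Klement \cite{DSMK} expressed the four inequalities through the \textit{main} and the \textit{opposite defect} transformations. Omladi\v{c} and Stopar \cite{OS} showed that alternating these transformations shrinks every imprecise copula to a \textit{self-dual} one, also called a \textit{dual pair}, in which each bound is the transform of the other. They also found an imprecise copula that contains no copula. Coherence therefore has to be proved, and the direct way is to exhibit copulas that generate the two bounds.

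\smallskip
Ko\v{s}ir and Perrone \cite{KP} took this route for dual pairs on an $n\times n$ grid that correspond to Alternating Sign Matrices (ASM). Every pair in their chain of dense dual pairs is generated by two permutation matrices \cite[Thm.~4.10]{KP}. Their non-dense pairs, which extend \cite[Example~11]{OS} and have one diagonal of zeros between the positive and the negative mass, are generated by three \cite[\S 5.3]{KP}. Neither number depends on $n$. In their conclusions they ask whether duality survives when more zero diagonals are inserted. Later, Ko\v{s}ir, Perrone and Stopar proved that all imprecise copulas with dense ASM bounds are coherent \cite[Thm.~4.1]{KPS}, and that for $n\ge17$ some dual pairs of ASM contain no copula \cite[Prop.~7.2]{KPS}. These results concern the existence of a generating set. We know of no earlier study of how large it must be when it exists.

\smallskip
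We write $\kappa(P,Q)$ for the least number of copulas with point-wise minimum $P$ and maximum $Q$. One copula for each bound and each interior grid point gives $\kappa(P,Q)\le 2(n-1)^2$ for every coherent pair. One might expect much less for a dual pair, since either bound determines the other, and each bound on its own is an envelope of $n-1$ copulas. Our main result is that the trivial estimate has the right order. For every $n\ge56$ we construct a coherent dual pair of $n\times n$ ASM with
\[
\kappa(P,Q)=\Big\lfloor \tfrac14\lfloor n/28\rfloor^2\Big\rfloor .
\]
The lower bound holds against all discrete copulas, not only those given by permutations, and it is stable under approximation. The same construction gives full-domain dual pairs that need order $\varepsilon^{-2}$ of their own copulas to be generated up to a uniform error $\varepsilon$. This order is again the largest possible.

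\smallskip
On the integer scale, the bounds in our construction differ by at most $2$, while those in the two families of \cite{KP} differ by at most $1$. We show that the value $2$ cannot be lowered: a coherent dual pair of ASM with $Q-P\le1$ has $\kappa(P,Q)\le 6n^{5/3}$. Even in this class $\kappa$ can grow linearly. Indeed, we answer the question of \cite{KP} affirmatively for $d$ zero diagonals and all $n\ge3d+4$, and the resulting pairs have $\kappa=d+2$.

\smallskip
Section~\ref{sec:prelim} contains the definitions and the elementary upper bounds. Section~\ref{sec:zero} treats zero diagonals. In Section~\ref{sec:construction} we attach a coherent dual pair to every nonempty set of binary vectors, on the grid and on the full domain. Section~\ref{sec:quadratic} derives the quadratic lower bounds, and Section~\ref{sec:gapone} deals with bounds that differ by at most $1$. We close with two open questions.

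\section{Imprecise copulas, their defects, and generating sets}
\label{sec:prelim}

We first fix the notation, which mostly follows \cite{KP}. We then introduce the quantity studied in this paper.

\subsection{Copulas, quasi-copulas, and their matrices}

Let $n\ge2$, $L_n=\{0,1,\dots,n\}$, and $t^+=\max\{t,0\}$. The domain $\D$ is either $L_n^2$ (the \emph{discrete} case) or $[0,n]^2$ (the \emph{full-domain} case). Dividing arguments and values by $n$ gives the usual functions on the unit square. As in a matrix, the first coordinate indexes rows and grows downwards.

A \emph{rectangle} is a set $R=[i,i']\times[j,j']$ with $i<i'$, $j<j'$ and corners in $\D$. Its \emph{main corners} are $(i,j)$ and $(i',j')$, and its \emph{opposite corners} are $(i,j')$ and $(i',j)$. Its volume with respect to $F:\D\to\mathbb R$ is
\[
V_F(R)=F(i,j)+F(i',j')-F(i,j')-F(i',j).
\]

\begin{definition}
Suppose that $F:\D\to\mathbb R$ satisfies $F(i,0)=F(0,j)=0$, $F(i,n)=i$ and $F(n,j)=j$ for all $i,j$. Then $F$ is a \emph{copula} if $V_F(R)\ge0$ for all rectangles $R$. It is a \emph{quasi-copula} if it is increasing and $1$-Lipschitz in each variable.
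\end{definition}

Here and below, increasing means nondecreasing. The square $[i-1,i]\times[j-1,j]$, for integers $1\le i,j\le n$, is the \emph{cell} $(i,j)$, and $A(F)$ is the $n\times n$ matrix of the volumes of the cells. Thus the grid values of a quasi-copula $F$ are the corner sums of $A(F)$. Discrete copulas correspond to bistochastic matrices, and integer-valued discrete quasi-copulas correspond to ASM \cite{AST}. We therefore call a pair of integer-valued discrete quasi-copulas a \emph{pair of ASM}.

\subsection{Defects and dual pairs}

The main and the opposite defect of a quasi-copula $F$ at $\pa\in\D$ are
\begin{align*}
D_M^F(\pa)&=\inf\{0,\,V_F(R);\ \pa\text{ is a main corner of }R\},\\
D_O^F(\pa)&=\inf\{0,\,V_F(R);\ \pa\text{ is an opposite corner of }R\}.
\end{align*}
We put $F_M=F-D_M^F$ and $F_O=F+D_O^F$. The following description of imprecise copulas is equivalent to the original one by \cite[Thm.~5.2]{DSMK}.

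\begin{definition}
A pair $(P,Q)$ of quasi-copulas is an \emph{imprecise copula} if $P_M\le Q$ and $P\le Q_O$. It is \emph{self-dual}, or a \emph{dual pair}, if $P_M=Q$ and $Q_O=P$. It is \emph{coherent} if the set $\C(P,Q)$ of copulas $C$ with $P\le C\le Q$ is nonempty and has point-wise infimum $P$ and supremum $Q$.
\end{definition}

The envelopes of a nonempty set of copulas form an imprecise copula (see \cite{MMPV} and \cite[Lemma~9]{OS}), which is clearly coherent. The \emph{gap} of $(P,Q)$ is $\max(Q-P)$, and a point $\pa$ is \emph{fixed} if $P(\pa)=Q(\pa)$.

Since $P\le P_M$ and $Q_O\le Q$, an imprecise copula is self-dual provided that every non-fixed point $\pa$ is a main corner of a rectangle $R$ and an opposite corner of a rectangle $R'$ with
\begin{equation}\label{eq:dual}
V_P(R)=V_Q(R')=P(\pa)-Q(\pa).
\end{equation}
The next notion lets us check this without computing $P$ and $Q$.

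\begin{definition}
Let $\G\subseteq\C(P,Q)$. A rectangle $R$ is \emph{$\G$-rigid at its corner $\pa$} if the two corners adjacent to $\pa$ are fixed and $V_C(R)=0$ for all $C\in\G$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Let $\G$ be a finite nonempty set of copulas, $P=\min\G$ and $Q=\max\G$. Suppose that every non-fixed point $\pa$ is a main corner of one rectangle and an opposite corner of another, both $\G$-rigid at $\pa$. Then $(P,Q)$ is a coherent dual pair.
\end{lemma}

\begin{proof}
Let $R$ be $\G$-rigid at $\pa$. Denote by $\pc$ the corner diagonal to $\pa$, and by $\gamma$ the sum of the values at the two fixed corners. Then $C(\pa)+C(\pc)=\gamma$ for all $C\in\G$, so $P(\pc)=\gamma-Q(\pa)$ and $Q(\pc)=\gamma-P(\pa)$. If $\pa$ is a main corner, then $V_P(R)=P(\pa)+P(\pc)-\gamma=P(\pa)-Q(\pa)$. If it is an opposite corner, then $V_Q(R)=\gamma-Q(\pa)-Q(\pc)=P(\pa)-Q(\pa)$. This is \eqref{eq:dual}.
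\end{proof}

\subsection{Generating sets}

\begin{definition}
A finite set $\G$ of copulas \emph{generates} $(P,Q)$ if $P=\min\G$ and $Q=\max\G$. For a coherent discrete imprecise copula, $\kappa(P,Q)$ is the least size of a generating set.

For a coherent full-domain imprecise copula rescaled to $[0,1]^2$ and $\varepsilon>0$, the number $\kappa_\varepsilon(P,Q)$ is the least size of a set $\G\subseteq\C(P,Q)$ with $\min\G\le P+\varepsilon$ and $\max\G\ge Q-\varepsilon$.
\end{definition}

\begin{proposition}\label{prop:upper}
Let $(P,Q)$ be a coherent imprecise copula.
\begin{enumerate}
\item[(a)] In the discrete case $\kappa(P,Q)\le2(n-1)^2$, and $\kappa(P,Q)\le(n-1)^2$ if $(P,Q)$ is self-dual.
\item[(b)] In the full-domain case $\kappa_\varepsilon(P,Q)\le2\lceil1/\varepsilon\rceil^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\C(P,Q)$ is compact in the uniform norm, so at every point each bound is attained by one of its members. Choosing such members at the interior grid points gives the first claim. Now let $(P,Q)$ be self-dual, and let $\G$ consist only of the copulas chosen for $P$. Then $(P,\max\G)$ is an imprecise copula, so $\max\G\ge P_M=Q$ and $\G$ already generates $(P,Q)$.

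For (b), divide $[0,1]^2$ into $\lceil1/\varepsilon\rceil^2$ equal squares and attain both bounds at every center. Each point is within $\ell^1$-distance $\varepsilon$ of a center, and the difference of two quasi-copulas is $1$-Lipschitz in each variable.
\end{proof}

A single bound needs far fewer copulas. This is essentially known, see \cite{LS} for ASM and \cite{Tankov} for copulas with prescribed values. We include the argument for comparison.

\begin{proposition}\label{prop:onesided}
Every quasi-copula $F$ on $L_n^2$ is the minimum of at most $n-1$ copulas, and also the maximum of at most $n-1$ copulas.
\end{proposition}

\begin{proof}
For $1\le r\le n-1$ put $C_r(i,j)=\min\{i,F(r,j)\}+\min\{(i-r)^+,\,j-F(r,j)\}$. Each summand is the minimum of an increasing function of $i$ and an increasing function of $j$, so all its volumes are nonnegative. The boundary conditions hold, so $C_r$ is a copula. It equals $\min\{i,F(r,j)\}$ for $i\le r$ and $\min\{F(r,j)+i-r,\,j\}$ for $i\ge r$. Hence $C_r\ge F$ with equality in row $r$, and $F=\min_rC_r$. The second claim follows by the order-reversing reflection $F(i,j)\mapsto i-F(i,n-j)$.
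\end{proof}

When Proposition~\ref{prop:onesided} is applied to $P$, the resulting copulas need not lie below $Q$. We will see that this obstruction costs a factor of order $n$.

\section{Non-dense dual pairs with any number of zero diagonals}
\label{sec:zero}

We begin with the question of \cite{KP}. For $d\ge0$ and $n\ge3d+4$, let $A_{n,d}$ be the $n\times n$ matrix with entries
\[
a_{ij}=\begin{cases}
1&\text{if } i+j=n \text{ or } i+j=n+d+2,\\
-1&\text{if } i+j=n+d+1 \text{ and } i,j\le n-1,\\
0&\text{otherwise.}
\end{cases}
\]
Its first positive stripe is separated from its negative stripe by $d$ zero diagonals. In the notation of \cite{KP}, $A_{n,0}$ is the dense matrix $F_n^{n-1}$, and $A_{n,1}$ continues the pattern of $A_7$. The first new case is
\[
A_{10,2}=\begin{pmatrix}
0&0&0&0&0&0&0&0&1&0\\
0&0&0&0&0&0&0&1&0&0\\
0&0&0&0&0&0&1&0&0&0\\
0&0&0&0&0&1&0&0&-1&1\\
0&0&0&0&1&0&0&-1&1&0\\
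0&0&0&1&0&0&-1&1&0&0\\
0&0&1&0&0&-1&1&0&0&0\\
0&1&0&0&-1&1&0&0&0&0\\
1&0&0&-1&1&0&0&0&0&0\\
0&0&0&1&0&0&0&0&0&0
\end{pmatrix}.
\]

\subsection{The two bounds and a generating set}

Throughout this section $q=d+2$, so that $n\ge3q-2\ge2q$. The \emph{level} of a point $(i,j)$ is $h=i+j-n+2$. We define
\[
f_-(h)=\begin{cases}0,&h\le0,\\ h-1,&1\le h\le q,\\ h-2,&h\ge q+1,\end{cases}
\qquad
f_+(h)=\begin{cases}h^+,&h\le q-1,\\ h-1,&q\le h\le 2q-1,\\ h-2,&h\ge 2q,\end{cases}
\]
and
\[
P_{n,d}(i,j)=\min\{i,j,f_-(h)\},\qquad Q_{n,d}(i,j)=\min\{i,j,f_+(h)\}.
\]
The truncation by $\min\{i,j\}$ matters only near the boundary. More precisely,
\begin{equation}\label{eq:notrunc}
\begin{aligned}
P_{n,d}(i,j)&=f_-(h)&&\text{if } i,j\le n-1,\\
Q_{n,d}(i,j)&=f_+(h)&&\text{if } i,j\le n-2,\ \text{ or if } i,j\le n-1\text{ and }h\ge q.
\end{aligned}
\end{equation}
The second difference $f_-(h)-2f_-(h-1)+f_-(h-2)$ equals $1,-1,1$ at $h=2,q+1,q+2$, respectively, and vanishes elsewhere. Together with the row and column sums, this gives $A(P_{n,d})=A_{n,d}$.

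The generators below extend the patterns of period three in \cite[\S5.3]{KP} to period $q$.

\begin{proposition}\label{prop:periodic}
The pair $(P_{n,d},Q_{n,d})$ is generated by $q$ copulas that correspond to permutation matrices.
\end{proposition}

\begin{proof}
For a residue $c$ modulo $q$, define $\omega_c:\mathbb Z\to\mathbb Z$ by $\omega_c(k)=n-1-k$ if $k\not\equiv c$, and $\omega_c(k)=n-1-k+2q$ if $k\equiv c$. Let $N_c(i,j)$ be the number of integers $k\le i$ with $\omega_c(k)\le j$. Being a counting function, $N_c$ is increasing in each variable and has nonnegative volumes.

The interval $[n-1-j,i]$ contains $h^+$ integers. Let $\nu_c$ of them be congruent to $c$. The integers $k\not\equiv c$ contribute $h^+-\nu_c$ to $N_c(i,j)$, and the others contribute $(\nu_c-2)^+$. Hence
\[
N_c(i,j)=h^+-\min\{\nu_c,2\}.
\]
As $c$ varies, the largest value of $\nu_c$ is $\lceil h^+/q\rceil$ and the smallest is $\lfloor h^+/q\rfloor$. So $\min_cN_c=f_-(h)$ and $\max_cN_c=f_+(h)$. The integer-valued functions $C_c(i,j)=\min\{i,j,N_c(i,j)\}$ on $L_n^2$ therefore have minimum $P_{n,d}$ and maximum $Q_{n,d}$.

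It remains to see that $C_c$ is a copula. It vanishes if $i=0$ or $j=0$. For $i,j\le n-2$ we have $N_c\le h^+\le\min\{i,j\}$, so $C_c=N_c$ there, and the cells in this range have nonnegative volume.

Next let $j\ge n-2$. Since $n\ge2q$, we have $N_c(i,j)\le N_c(n,j)=j$. Let $k_1<k_2$ be the two smallest positive integers congruent to $c$, and let $k_*\in\{k_1,k_2\}$ be the second smallest nonnegative one. For all $i\in L_n$ we obtain
\[
C_c(i,n-2)=i-\mathbf 1_{i\ge k_1}-\mathbf 1_{i\ge k_2},\qquad
C_c(i,n-1)=i-\mathbf 1_{i\ge k_*},\qquad C_c(i,n)=i.
\]
The differences of consecutive columns are increasing in $i$, so the cells in the last two columns have nonnegative volume. The last two rows, and the condition $C_c(n,j)=j$, follow from the symmetry $N_c(i,j)=N_{n-1-c}(j,i)$.
\end{proof}

\subsection{The constructed pairs are self-dual and need $d+2$ copulas}

\begin{theorem}\label{thm:zero}
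Suppose that $d\ge0$ and $n\ge3d+4$. Then $(P_{n,d},Q_{n,d})$ is a coherent dual pair of ASM with gap $1$, and $\kappa(P_{n,d},Q_{n,d})=d+2$.
\end{theorem}

\begin{proof}
We drop the subscripts. By Proposition~\ref{prop:periodic}, $(P,Q)$ is a coherent imprecise copula with integer values and $\kappa(P,Q)\le q$. The non-fixed points are of two types:
\[
\text{(I)}\ \ 1\le h\le q-1\text{ and }i,j\le n-2,\qquad
\text{(II)}\ \ q+1\le h\le2q-1\text{ and }i,j\le n-1.
\]
At all of them $Q-P=1$. We verify \eqref{eq:dual} at such a point $(i,j)$. By symmetry we may assume $i\ge j$.

For type (I) we have $2i\ge n-1\ge3q-3$, so $i\ge q$. Then $j'=j+q-h=n-2+q-i$ satisfies $j<j'\le n-2$, and \eqref{eq:notrunc} gives
\begin{align*}
V_P([i,i+1]\times[j,j'])&=f_-(h)+f_-(q+1)-f_-(q)-f_-(h+1)=-1,\\
V_Q([i-1,i]\times[j,j'])&=f_+(h-1)+f_+(q)-f_+(q-1)-f_+(h)=-1.
\end{align*}
For type (II) we have $2i\ge n+q-1\ge4q-3$, so $i\ge2q-1$. Then $j'=j+2q-h=n-2+2q-i$ satisfies $j<j'\le n-1$. With $\delta=h-q\ge1$ we also have $i-\delta\ge j-\delta=n-2+q-i\ge0$. Now \eqref{eq:notrunc} gives
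\begin{align*}
V_P([i-\delta,i]\times[j-\delta,j])&=f_-(2q-h)+f_-(h)-2f_-(q)=-1,\\
V_Q([i-1,i]\times[j,j'])&=f_+(h-1)+f_+(2q)-f_+(2q-1)-f_+(h)=-1.
\end{align*}
For both types, $(i,j)$ is a main corner of the first rectangle and an opposite corner of the second. Hence $(P,Q)$ is self-dual.

Finally, consider the $q$ points $(i,\,n+q-3-i)$ with $q-1\le i\le2q-2$. They lie in $[0,n-2]^2$ and have level $q-1$. Any two of them are the opposite corners of a square $R$ of some side $\delta\in[1,q-1]$, and
\[
V_Q(R)=f_+(q-1-\delta)+f_+(q-1+\delta)-2f_+(q-1)=-1.
\]
A copula $C\le Q$ that agrees with $Q$ at both points would satisfy $V_C(R)\le V_Q(R)<0$. So each of the $q$ points needs its own generator.
\end{proof}

In particular, the three copulas used for the non-dense pairs in \cite{KP} cannot be replaced by two. Taking $d=\lfloor(n-4)/3\rfloor$ gives, for every $n\ge4$, a coherent dual pair of ASM with gap $1$ and $\kappa=\lfloor(n+2)/3\rfloor$.

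\section{Dual pairs from sets of binary vectors}
\label{sec:construction}

To get beyond linear growth we build copulas $C_x$, $x\in\{0,1\}^m$, on a grid of size $28m$. Every sum $x_\alpha+x_\beta$ appears, up to a constant, as a value of $C_x$, and the envelopes of any nonempty subfamily are self-dual. The construction covers the discrete and the full-domain case together. Full-domain dual pairs were obtained earlier by extending discrete quasi-copulas \cite{KKOS,KPS}. Here we extend the generating permutations instead, as shuffles in the sense of \cite{MST}.

\subsection{A block of size $7$}

A \emph{segment} is a set $S=[r_1,r_2]\times[s_1,s_2]\subset[1,n-1]^2$ with integer endpoints, where either $r_1=r_2$ and $s_1<s_2$, or $s_1=s_2$ and $r_1<r_2$. All distances are $\ell^1$-distances. On $[0,n]^2$ we put
\[
\varphi_S(\pz)=\bigl(1-\dist(\pz,S)\bigr)^+,\qquad H(S)=\{\pz;\ \varphi_S(\pz)>0\}.
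\]
On the grid, $\varphi_S$ is the indicator of $S$. The set $H(S)$ is an open convex hexagon with two edges parallel to $S$ and four \emph{slanted} edges.

In local coordinates $(\xi,\eta)\in[0,1]^2$, the function $\varphi_S$ equals $(\xi+\eta-1)^+$ on the cell $(r_1,s_1)$ and $(1-\xi-\eta)^+$ on the cell $(r_2+1,s_2+1)$. It equals $(\xi-\eta)^+$ on the cell $(r_1,s_2+1)$ and $(\eta-\xi)^+$ on the cell $(r_2+1,s_1)$. On every other cell it depends on at most one variable. So $\varphi_S$ is the distribution function of a signed measure. This measure spreads mass $1$ uniformly on the antidiagonal $\xi+\eta=1$ of each of the first two cells, and mass $-1$ uniformly on the main diagonal $\xi=\eta$ of each of the last two. These four diagonals are the slanted edges of $H(S)$.

For illustration, let $n=7$ and take the segments
\[
\{2\}\times[1,5],\qquad \{5\}\times[2,6],\qquad [1,3]\times\{4\},\qquad [4,6]\times\{3\}.
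\]
Add their indicators, with weights $y_1,y_2,y_3,y_4$, to the discrete copula of the permutation $5614723$. The resulting function has the matrix
\begin{equation}\label{eq:block}
B(y_1,y_2,y_3,y_4)=\begin{pmatrix}
0&0&0&y_3&1-y_3&0&0\\
y_1&0&0&0&0&1-y_1&0\\
1-y_1&0&0&0&0&y_1&0\\
0&0&y_4&1-y_3-y_4&y_3&0&0\\
0&y_2&0&0&0&0&1-y_2\\
0&1-y_2&0&0&0&0&y_2\\
0&0&1-y_4&y_4&0&0&0
\end{pmatrix}.
\end{equation}
We will use the weights $(t,\bar t,\bar t,t)$, where $\bar t=1-t$. The function added at the interior grid points is then
\[
\begin{pmatrix}
0&0&0&\bar t&0&0\\
t&t&t&1&t&0\\
0&0&0&\bar t&0&0\\
0&0&t&0&0&0\\
0&\bar t&1&\bar t&\bar t&\bar t\\
0&0&t&0&0&0
\end{pmatrix}.
\]
The values at the two crossings do not depend on $t$, which will give duality. The central entry of \eqref{eq:block} will tie the two crosses together.

\subsection{Construction for $n\ge28m$}

Let $m\ge1$ and $n\ge28m$. We stretch $2m$ copies of the block between their fifth and sixth columns, and let them cross $2m$ transposed copies. For $1\le g\le2m$ and $1\le i\le7$ put
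\[
\rho_g(i)=10m+7(g-1)+i,\qquad
\sigma_g(i)=\begin{cases}5(g-1)+i,&i\le5,\\ 24m+2(g-1)+i-5,&i=6,7.\end{cases}
\]
The ranges of the maps $\rho_g$ partition $\{10m+1,\dots,24m\}$, and those of the maps $\sigma_g$ partition the rest of $\{1,\dots,28m\}$.

For each $g$, place $B(0,0,0,0)$ in the rows $\rho_g(1),\dots,\rho_g(7)$ and columns $\sigma_g(1),\dots,\sigma_g(7)$, and place its transpose in the transposed positions. Put ones in the diagonal positions after $28m$, and zeros everywhere else. This is a permutation matrix. Let $\Gamma$ be the full-domain copula that spreads each of its ones uniformly on the main diagonal of the corresponding cell.

For $x\in\mathbb R^m$ and $1\le\alpha\le m$, set $t_\alpha=x_\alpha$ and $t_{2m+1-\alpha}=1-x_\alpha$. For each $g$ we take four segments, each with a \emph{label} that is an affine function of $x$:
\[
\begin{array}{ll}
S_{g,1}=\{\rho_g(2)\}\times[\sigma_g(1),\sigma_g(6)-1]&\text{with label } t_g,\\[2pt]
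S_{g,2}=\{\rho_g(5)\}\times[\sigma_g(2),\sigma_g(7)-1]&\text{with label } 1-t_g,\\[2pt]
S_{g,3}=[\rho_g(1),\rho_g(3)]\times\{\sigma_g(4)\}&\text{with label } 1-t_g,\\[2pt]
S_{g,4}=[\rho_g(4),\rho_g(6)]\times\{\sigma_g(3)\}&\text{with label } t_g.
\end{array}
\]
Labels $\ell$ and $1-\ell$ are called \emph{complementary}. We also take the transposed segments $S_{g,k}^T$, and give $S_{g,k}^T$ the label complementary to that of $S_{g,k}$. From now on a segment is one of these $16m$ sets. It is \emph{long} if $k\in\{1,2\}$ and \emph{short} otherwise. Writing $\ell_S$ for the label of $S$, we define
\begin{equation}\label{eq:Cx}
C_x=\Gamma+\sum_S\ell_S(x)\,\varphi_S .
\end{equation}
The \emph{central square} is $Z=[10m,24m]^2$. Two segments \emph{cross} if they are perpendicular and meet at a point that is an endpoint of neither.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] Every long horizontal segment crosses every long vertical segment. Each short segment crosses exactly one segment, which is long and has the complementary label. Every segment crosses some segment with the complementary label.
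\item[(b)] Two distinct segments that do not cross are at distance at least $2$, so their hexagons are disjoint. In particular, no point lies in three hexagons.
\item[(c)] If a horizontal $S$ crosses $T$ at $(r,s)$, then $H(S)\cap H(T)$ is the open square of side $2$ centered at $(r,s)$. On this square, $\varphi_S(u,v)=1-|u-r|$ and $\varphi_T(u,v)=1-|v-s|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given $g$, the segment $S_{g,1}$ crosses $S_{g,3}$ and $S_{g,2}$ crosses $S_{g,4}$. The other four pairs are at distance at least $2$. All four segments lie in the rows from $\rho_g(1)$ to $\rho_g(6)$, and these ranges are at distance at least $2$ for distinct $g$. The same holds for the transposed segments.

It remains to compare a segment $S_{g,k}$ with a transposed one. The short segments $S_{g,k}$ lie in the columns up to $10m-1$, while all transposed segments lie in the columns from $10m+1$ to $24m-1$. The same holds after transposition. Thus the distance is at least $2$ if either segment is short. The long segments run through $Z$ from one side to the other, so two perpendicular ones cross. This proves (a) and (b), since among any three segments two are parallel.

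For (c), the intersection lies in the square because $|u-r|<1$ on $H(S)$ and $|v-s|<1$ on $H(T)$. Both segments extend at least one unit on each side of $(r,s)$, which gives the two formulas and the reverse inclusion.
\end{proof}

\begin{lemma}\label{lem:mass}
For every $x\in[0,1]^m$ the function $C_x$ is a copula. If a rectangle lies in $Z$ or in the closure of some $H(S)$, then it has volume $0$ with respect to $C_x$ and with respect to $\Gamma$.
\end{lemma}

\begin{proof}
The matrix $A(C_x)$ is obtained from $A(\Gamma)$ by replacing the two blocks with index $g$ by $B(t_g,\bar t_g,\bar t_g,t_g)$ and $B(\bar t_g,t_g,t_g,\bar t_g)^T$. These blocks are nonnegative. In each cell the mass of $C_x$ is uniform on one diagonal, namely the antidiagonal for the entries $y_k$ of \eqref{eq:block} and the main diagonal for the other entries. The functions $\varphi_S$ vanish on the boundary of $[0,n]^2$. Hence $C_x$ is a copula.

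No block meets the cells of $Z$, so $Z$ carries no mass. Inside $[0,28m]^2$, all the mass of $C_x$ and of $\Gamma$ lies on slanted edges of hexagons. We claim that a slanted edge of $H(T)$ never meets an open hexagon $H(S)$. This is clear if $S=T$ or if the two hexagons are disjoint. Otherwise the segments cross, say $T=\{r\}\times[s_1,s_2]$ and $S$ lies in a column $s$ with $s_1<s<s_2$. Then $H(S)$ lies strictly between the columns $s_1$ and $s_2$, and the slanted edges of $H(T)$ avoid this strip.

Thus $H(S)$ carries no mass. A rectangle in its closure has its interior in $H(S)$, and a copula puts no mass on horizontal or vertical lines.
\end{proof}

\subsection{The constructed pairs are self-dual}

For a nonempty set $X\subseteq\{0,1\}^m$ we put
\[
P_X=\min_{x\in X}C_x,\qquad Q_X=\max_{x\in X}C_x .
\]

\begin{theorem}\label{thm:dual}
For every nonempty $X\subseteq\{0,1\}^m$, the pair $(P_X,Q_X)$ is a coherent dual pair on $[0,n]^2$ with gap at most $2$. Its restriction to $L_n^2$ is a coherent dual pair of ASM.
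\end{theorem}

\begin{proof}
The bounds are integer-valued on the grid, and the gap is at most $2$ by Lemma~\ref{lem:geometry}(b). We apply Lemma~\ref{lem:rigid} to $\G=\{C_x;\ x\in X\}$. Whenever $\pa$ is a grid point, the rectangles constructed below have their corners on the grid, so the argument covers both domains.

\smallskip
\emph{Step 1: squares with fixed diagonals.} Call a square \emph{balanced} if it has no mass under any member of $\G$ and all points on its two diagonals are fixed.

If two segments with labels $\ell$ and $1-\ell$ cross at $\po$, then the open square of side $2$ centered at $\po$ is balanced. Indeed, it has no mass by Lemma~\ref{lem:mass}. By Lemma~\ref{lem:geometry}, the value of $C_x-\Gamma$ at $\po+(\xi,\pm\xi)$ is $1-|\xi|$ for every $x$.

The square $Z$ is also balanced. It has no mass, and only long segments contribute to \eqref{eq:Cx} on $Z$. Put $\tau(u)=(1-|u|)^+$ and
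\[
F_x(u)=\sum_{g=1}^{2m}\Big(t_g\,\tau(u-\rho_g(2))+(1-t_g)\,\tau(u-\rho_g(5))\Big).
\]
Since transposed segments have complementary labels, on $Z$ the function $C_x(u,v)$ equals $F_x(u)-F_x(v)$ plus a term independent of $x$. Moreover, $\rho_{2m+1-g}(5)=34m-\rho_g(2)$ and $1-t_{2m+1-g}=t_g$, so $F_x(34m-u)=F_x(u)$. Hence the diagonals $v=u$ and $v=34m-u$ of $Z$ consist of fixed points.

\smallskip
\emph{Step 2: points in two hexagons.} By Lemma~\ref{lem:geometry} and Step 1, a non-fixed point $\pa$ that lies in two hexagons lies in a balanced square whose center $\po$ is a grid point. This square is $Z$ if both segments are long. Write $\pa=\po+(\xi,\eta)$, where $|\xi|\ne|\eta|$ because $\pa$ is not fixed.

The point $\pa$ is a main corner of the rectangle spanned by $\pa$ and $\po+(-\eta,-\xi)$. It is an opposite corner of the rectangle spanned by $\pa$ and $\po+(\eta,\xi)$. Both rectangles lie in the square, and their corners adjacent to $\pa$ lie on its diagonals. So both are $\G$-rigid at $\pa$.

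\smallskip
\emph{Step 3: points in exactly one hexagon.} Let $\pa=(u,v)$ lie in $H(S)$ only. We assume $S=\{r\}\times[s_1,s_2]$, as the vertical case is the same with the coordinates exchanged. Some segment with the complementary label crosses $S$ at a point $(r,s)$. Put $v'=s+u-r\in[s_1,s_2]$. The point $\pb=(u,v')$ is fixed by Step 1. It lies in two hexagons, so $v'\neq v$.

Let $w=1-\dist(v,[s_1,s_2])$, so that $|u-r|<w\le1$. The points $\pd^\pm=(r\pm w,v)$ lie on the boundary of $H(S)$. Suppose that one of them belongs to a hexagon $H(T)$. Then $H(T)$ meets $H(S)$, so $T$ crosses $S$ at a point $(r,s')$ with $|v-s'|<1$. Lemma~\ref{lem:geometry}(c) gives $\pa\in H(T)$, a contradiction. Thus $\pd^+$ and $\pd^-$ lie in no hexagon and are fixed.

The two rectangles with corners $\pa,\pb,\pd^\pm$ and $(r\pm w,v')$ lie in the closure of the convex set $H(S)$. By Lemma~\ref{lem:mass} they are $\G$-rigid at $\pa$. Since $\pd^+$ and $\pd^-$ are on different sides of $\pa$, the point $\pa$ is a main corner of one of them and an opposite corner of the other. If $\pa$ is a grid point, then $u=r$, $v'=s$ and $w=1$, so all corners are on the grid.

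\smallskip
All remaining points lie in no hexagon and are fixed. Lemma~\ref{lem:rigid} completes the proof.
\end{proof}

\subsection{The copulas between the bounds}

A lower bound on $\kappa$ has to take all copulas between $P_X$ and $Q_X$ into account. On the grid they are all of the form \eqref{eq:Cx}.

\begin{proposition}\label{prop:credal}
Let $C$ be a discrete copula with $P_X\le C\le Q_X$ on $L_n^2$. Then $C=C_x$ on $L_n^2$ for some $x\in[0,1]^m$.
\end{proposition}

\begin{proof}
The function $\psi=C-\Gamma$ vanishes at every grid point that lies on no segment. Let $S=\{r\}\times[s_1,s_2]$ be a segment, and let $(r,s)$ be a grid point of $S$. By Lemma~\ref{lem:geometry}(b), a segment through $(r-1,s)$ or $(r+1,s)$ must cross $S$ at $(r,s)$. In particular, the corners of $R=[r-1,r+1]\times[s_1,s_2]$ lie on no segment. Lemma~\ref{lem:mass} gives $V_C(R)=V_\Gamma(R)=0$. As $C$ and $\Gamma$ are copulas, both give volume $0$ to every grid rectangle inside $R$. With $y_S=\psi(r,s_1)$ we obtain
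\begin{equation}\label{eq:propagate}
\psi(r,s)=y_S+\psi(r-1,s)\qquad\text{for } s_1\le s\le s_2 .
\end{equation}
Therefore $\psi=y_S$ at all grid points of $S$ that are not crossings. The same argument assigns a weight $y_T$ to every vertical segment $T$. If $T$ crosses $S$ at $(r,s)$, then $(r-1,s)$ lies on $T$ only, and \eqref{eq:propagate} gives $\psi(r,s)=y_S+y_T$. Hence
\[
C=\Gamma+\sum_Sy_S\,\varphi_S\qquad\text{on }L_n^2 .
\]
The bounds at an endpoint of $S$ give $0\le y_S\le1$. If $S$ and $T$ cross and have complementary labels, the bounds at the crossing give
\begin{equation}\label{eq:tie}
y_S+y_T=1.
\end{equation}

Fix $\alpha\le m$, and let $p$ and $p'$ be the weights of $S_{\alpha,1}$ and $S_{\alpha,2}$. We use \eqref{eq:tie} and Lemma~\ref{lem:geometry}(a). Both long vertical segments with label $1-x_\alpha$ have weight $1-p$, and so both long horizontal segments with label $x_\alpha$ have weight $p$. Likewise, the long vertical segments with label $x_\alpha$ have weight $1-p'$, and the long horizontal ones with label $1-x_\alpha$ have weight $p'$.

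By \eqref{eq:tie}, the short segments $S_{\alpha,3},S_{\alpha,4}$ have weights $1-p,\,1-p'$, and their transposes have weights $p,\,p'$. According to \eqref{eq:block}, the central entries of the two blocks of $A(C)$ with index $\alpha$ are
\[
p+p'-1\qquad\text{and}\qquad 1-p-p'.
\]
Both are nonnegative, so $p'=1-p$. We now define the coordinate $x_\alpha$ to be $p$, for each $\alpha$. Then $y_S=\ell_S(x)$ for all long segments, and by \eqref{eq:tie} also for all short ones.
\end{proof}

\section{Dual pairs that need quadratically many copulas}
\label{sec:quadratic}

We now prove the main results. For $X$ we take the edges of a balanced complete bipartite graph, the classical extremal example for covering the edges of a graph by cliques \cite{EGP}. Let $m\ge2$, and split $\{1,\dots,m\}$ into sets $I$ and $J$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. With $e_1,\dots,e_m$ the standard basis, put
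\[
X_m=\{e_\alpha+e_\beta;\ \alpha\in I,\ \beta\in J\},\qquad |X_m|=\lfloor m^2/4\rfloor .
\]
For $1\le\alpha,\beta\le m$, the segments $S_{\alpha,1}$ and $S_{\beta,2}^T$ have labels $x_\alpha$ and $x_\beta$. They cross at $\pz_{\alpha\beta}=(\rho_\alpha(2),\rho_\beta(5))$, so
\begin{equation}\label{eq:test}
C_x(\pz_{\alpha\beta})=\Gamma(\pz_{\alpha\beta})+x_\alpha+x_\beta .
\end{equation}

\begin{lemma}\label{lem:one}
Let $C$ be a discrete or full-domain copula between $P_{X_m}$ and $Q_{X_m}$. Then there is at most one pair $(\alpha,\beta)\in I\times J$ with
\[
C(\pz_{\alpha\beta})>Q_{X_m}(\pz_{\alpha\beta})-\tfrac12 .
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:credal}, $C=C_x$ on the grid for some $x\in[0,1]^m$. If $\alpha\ne\alpha'$ both belong to $I$ or both belong to $J$, then \eqref{eq:test} gives $Q_{X_m}(\pz_{\alpha\alpha'})=\Gamma(\pz_{\alpha\alpha'})+1$, and hence $x_\alpha+x_{\alpha'}\le1$. So at most one coordinate of $x$ in $I$, and at most one in $J$, exceeds $\frac12$.

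For $(\alpha,\beta)\in I\times J$ we have $Q_{X_m}(\pz_{\alpha\beta})=\Gamma(\pz_{\alpha\beta})+2$. The inequality in the statement then reads $x_\alpha+x_\beta>\frac32$, which forces both $x_\alpha>\frac12$ and $x_\beta>\frac12$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge56$ there is a coherent dual pair $(P,Q)$ of $n\times n$ ASM with gap $2$ and
\[
\kappa(P,Q)=\Big\lfloor\tfrac14\lfloor n/28\rfloor^2\Big\rfloor .
\]
Consequently, the maximum of $\kappa$ over the coherent dual pairs of $n\times n$ ASM is $\Theta(n^2)$, and so is its maximum over all coherent imprecise copulas on $L_n^2$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/28\rfloor$, and let $(P,Q)$ be the restriction of $(P_{X_m},Q_{X_m})$ to $L_n^2$. By Theorem~\ref{thm:dual} it is a coherent dual pair of ASM with gap at most $2$, and by definition it is generated by $|X_m|$ copulas. Every generating set lies in $\C(P,Q)$ and attains $Q$ at each point $\pz_{\alpha\beta}$ with $(\alpha,\beta)\in I\times J$. By Lemma~\ref{lem:one} it has at least $|X_m|$ members. The matching upper bounds are in Proposition~\ref{prop:upper}(a).
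\end{proof}

The words ``gap $2$'' in Theorem~\ref{thm:main} must be read as ``gap at most $2$'' for the small sizes $56\le n<112$. For $n\ge112$ the gap is exactly $2$. Then $I$ and $J$ have at least two elements each, so $x_\alpha+x_\beta$ takes both values $0$ and $2$ on $X_m$ for $(\alpha,\beta)\in I\times J$.

\begin{theorem}\label{thm:full}
For every $0<\varepsilon\le1/114$ there is a coherent self-dual imprecise copula $(P,Q)$ on $[0,1]^2$ with
\[
\kappa_\varepsilon(P,Q)=\Big\lfloor\tfrac14\big\lfloor 1/(57\varepsilon)\big\rfloor^2\Big\rfloor .
\]
Consequently, the maximum of $\kappa_\varepsilon$ over the coherent self-dual imprecise copulas is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Let $m=\lfloor1/(57\varepsilon)\rfloor\ge2$ and $n=28m$. Rescale the full-domain pair $(P_{X_m},Q_{X_m})$ to the unit square. It is coherent and self-dual by Theorem~\ref{thm:dual}, and it is generated by $|X_m|$ copulas. An error $\varepsilon$ on the unit square corresponds to an error $n\varepsilon\le28/57<\frac12$ on $[0,n]^2$. Lemma~\ref{lem:one} therefore gives $\kappa_\varepsilon\ge|X_m|$. The matching upper bound is Proposition~\ref{prop:upper}(b).
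\end{proof}

\section{Dual pairs with gap one}
\label{sec:gapone}

Finally, we show that quadratic growth is impossible for dual pairs of ASM with gap $1$. Let $(P,Q)$ be a coherent discrete dual pair, and write $\C=\C(P,Q)$. For a grid point $\pa$ we consider the two nonnegative functions
\[
\lambda_\pa(C)=C(\pa)-P(\pa),\qquad\mu_\pa(C)=Q(\pa)-C(\pa)
\]
on $\C$. By coherence and compactness, each of them takes the values $0$ and $Q(\pa)-P(\pa)$. A subset of $\C$ generates $(P,Q)$ exactly when each of these functions has a zero in it.

Call a non-fixed point \emph{critical} if it is the upper left corner of a rectangle that is $\C$-rigid at this point. The following lemma is a partial converse of Lemma~\ref{lem:rigid} and holds for any gap.

\begin{lemma}\label{lem:critical}
Let $\G\subseteq\C$ be finite and nonempty. If $\lambda_\pa$ and $\mu_\pa$ each have a zero in $\G$ for every critical point $\pa$, then $\G$ generates $(P,Q)$.
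\end{lemma}

\begin{proof}
Let $\pa$ be non-fixed. Since $P_M(\pa)=Q(\pa)>P(\pa)$, we can choose a rectangle $R_\pa$ with main corners $\pa,\pc$ and opposite corners $\pb,\pd$ such that $Q(\pa)=P(\pb)+P(\pd)-P(\pc)$. For all $C\in\C$ this gives
\begin{equation}\label{eq:slack}
\lambda_\pc(C)=\mu_\pa(C)+\lambda_\pb(C)+\lambda_\pd(C)+V_C(R_\pa).
\end{equation}
Write $\pc=\theta(\pa)$. Then $\mu_\pa\le\lambda_{\theta(\pa)}$ on $\C$, and $\theta(\pa)$ is non-fixed because $\mu_\pa$ is not identically zero.

Similarly, let $\pc$ be any non-fixed point. Since $Q_O(\pc)=P(\pc)$, there is a rectangle with opposite corners $\pc,\pa'$ and main corners $\pb',\pd'$ such that $P(\pc)=Q(\pb')+Q(\pd')-Q(\pa')$. Its $C$-volume is $(\mu_{\pa'}-\lambda_\pc-\mu_{\pb'}-\mu_{\pd'})(C)\ge0$. So $\theta'(\pc)=\pa'$ is a non-fixed point with $\lambda_\pc\le\mu_{\theta'(\pc)}$.

Iterating $\theta'\circ\theta$ from a non-fixed point $\pa$, we reach a periodic point $\pa^*$, and $\mu_\pa\le\mu_{\pa^*}$. Along the cycle all the inequalities must be equalities, so $\mu_{\pa^*}=\lambda_{\theta(\pa^*)}$. The last three terms of \eqref{eq:slack}, written for $\pa^*$, then vanish on $\C$. Hence $R_{\pa^*}$ has volume $0$ for all $C\in\C$, and by coherence its opposite corners are fixed. Its upper left corner, which is $\pa^*$ or $\theta(\pa^*)$, is therefore critical.

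It follows that $\mu_{\pa^*}=\lambda_{\theta(\pa^*)}$ has a zero in $\G$, and so does $\mu_\pa$. Since $\lambda_\pc\le\mu_{\theta'(\pc)}$, the same is true of $\lambda_\pc$ for every non-fixed $\pc$. At fixed points there is nothing to prove.
\end{proof}

\begin{theorem}\label{thm:gapone}
If $(P,Q)$ is a coherent dual pair of $n\times n$ ASM with gap at most $1$, then $\kappa(P,Q)\le6n^{5/3}$.
\end{theorem}

\begin{proof}
We may assume $P\ne Q$. At each non-fixed point $\lambda_\pa+\mu_\pa=1$. Call a set of critical points a \emph{chain} if the functions $\lambda_\pa$ of its members are totally ordered on $\C$. Two copulas take care of a whole chain. A zero of the largest $\lambda_\pa$ is a zero of all the $\lambda_\pa$, and a zero of the largest $\mu_\pa$ is a zero of all the $\mu_\pa$. By Lemma~\ref{lem:critical}, it suffices to cover the critical points by at most $3n^{5/3}$ chains.

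For every critical point $\pa=(i,j)$ choose a rectangle $[i,i']\times[j,j']$ that is $\C$-rigid at $\pa$. Put $k=\lceil n^{1/3}\rceil$. We call $\pa$ \emph{wide} if $j'-j\ge k$, and \emph{narrow} otherwise.

\smallskip
\emph{Wide points.} Split $\{0,\dots,n-1\}$ into $\lceil n/k\rceil$ intervals of at most $k$ integers. Let $\pa=(i,j)$ and $\pa_1=(i,j_1)$ be wide points in the same row, with $j<j_1$ in the same interval. Then $[i,i']\times[j,j_1]$ lies in the rectangle chosen for $\pa$. So it has volume $0$ for all $C\in\C$, and its corner $(i',j)$ is fixed. Since $P$ is integer-valued, there is an integer $\gamma$ with
\[
\lambda_{\pa_1}-\lambda_\pa=\lambda_{(i',j_1)}+\gamma\qquad\text{on }\C .
\]
We have $0\le\lambda_{(i',j_1)}\le1$. The right-hand side is therefore nonnegative on all of $\C$ if $\gamma\ge0$, and nonpositive on all of $\C$ if $\gamma\le-1$. Thus the wide points in one row and one interval form a chain. This gives at most $n\lceil n/k\rceil$ chains.

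\smallskip
\emph{Narrow points.} For a narrow point $\pa=(i,j)$ put $\gamma=Q(i,j')-Q(i,j)$. Since $(i,j')$ is fixed,
\[
C(i,j')-C(i,j)=\gamma+\mu_\pa(C)\qquad\text{for all }C\in\C .
\]
The left-hand side lies in $[0,j'-j]$, and $\mu_\pa$ takes the values $0$ and $1$. So $\gamma$ is an integer with $0\le\gamma\le j'-j-1$. The left-hand side is also increasing in $i$, because $C$ is a copula. Hence the narrow points with the same triple $(j,j',\gamma)$ form a chain. There are at most $n\sum_{w=1}^{k-1}w=nk(k-1)/2$ such triples.

\smallskip
The total number of chains is at most
\[
n\big(n^{2/3}+1\big)+\tfrac12\,n\big(n^{1/3}+1\big)n^{1/3}\le3n^{5/3}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:gapone}
For $n\ge4$, the maximum of $\kappa$ over the coherent dual pairs of $n\times n$ ASM with gap $1$ lies between $\lfloor(n+2)/3\rfloor$ and $6n^{5/3}$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:zero}, for $d=\lfloor(n-4)/3\rfloor$, with Theorem~\ref{thm:gapone}.
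\end{proof}

\section{Conclusions}

Generating sets of two or three copulas are a special feature of the families in \cite{KP}. Each additional zero diagonal in their non-dense pattern preserves duality and coherence, as long as $n\ge3d+4$, but costs one more copula. In the worst case, coherent dual pairs of ASM need as many copulas as arbitrary coherent imprecise copulas on the same grid, up to a constant factor. For dual pairs of ASM, the smallest gap at which this happens is $2$. The corresponding worst-case order on the full domain is $\varepsilon^{-2}$.

\smallskip
Two questions remain open. We have not determined the true order for gap $1$, and Corollary~\ref{cor:gapone} does not decide whether it is linear. We have also made no attempt to optimize the constant in Theorem~\ref{thm:main}. It would be interesting to know whether the maximum of $\kappa(P,Q)/n^2$ over the coherent dual pairs of $n\times n$ ASM converges, and to what limit.

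\end{document}
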